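# Small winning strategies: NEXPTIME-completeness in explicit Muller games and the approximation threshold for memory

Claude

*Autonomous unpublished manuscript*

The winner of a Muller game with explicitly listed winning sets can be found in polynomial time. We show that deciding whether such a game has a winning strategy of size at most $b$, for $b$ given in binary, is NEXPTIME-complete, even if the opponent owns a single position. For every $\epsilon>0$, it is NEXPTIME-hard even to approximate the smallest size within a factor of $2^{N^{1-\epsilon}}$, where $N$ counts positions, edges and winning sets. Polynomial-time approximation of this quality is thus impossible unconditionally, and the exponent is optimal. We then consider fixed objectives, on arenas that may have uncoloured positions. For every $\omega$-regular objective that needs $m\ge 2$ memory states in the worst case, it is NP-hard to distinguish games that can be won positionally from games that need all $m$ states. Unless P=NP, the best polynomial-time approximation factor for memory is therefore exactly $m$: for example, $k!$ for Streett games with $k$ pairs.

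## 1 Introduction

In reactive synthesis, a winning strategy in a game on a graph is the system to be built. Its number of states determines both the cost of an implementation and whether a designer can understand it. The classical constructions, such as latest appearance records [14], provide as much memory as the worst arena needs. For the arena at hand, far less may suffice, so one would like to compute a strategy that is close to the smallest one.

Ehlers [8] surveyed this problem for the common winning conditions. All the problems in his survey lie in NP, but for two-player Muller and Streett games this relies on writing the size bound in unary. As strategies in these games can be exponentially large, the unary problem does not capture the task of computing the optimum. He also left the precise approximability of two-player Muller games open.

Muller games with an explicit list of winning sets look like a benign case. The winner can be computed in polynomial time [16, 18]. Nothing in the input is represented succinctly: even a Büchi condition may need an exponentially long list. We show that minimising strategies in these games is nevertheless complete for nondeterministic exponential time.

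One may then hope for more when the objective is fixed and only the arena varies. Every $\omega$-regular objective has a finite worst-case memory requirement, and much is known about how to determine it [4, 5, 6, 7]. The algorithmic question is whether one can improve on this bound for arenas that allow it. We show that, unless P=NP, no polynomial-time algorithm is guaranteed to save even one memory state, even when a positional winning strategy exists.

### 1.1 Scope of this paper

We consider deterministic finite-memory strategies for player 0 on finite arenas, and prove two main results.

The first determines the complexity of minimising strategies in explicit Muller games. It also determines the best approximation factor up to $N^{\epsilon}$ in the exponent. It holds for the number of memory states and for both size measures of [8].

The second determines the best approximation factor for the number of memory states, for every fixed $\omega$-regular objective. Its hardness part makes no use of regularity. It does require that arenas may contain uncoloured positions, which is automatic for generalised Büchi and Streett games.

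Section 2 fixes the terminology and Section 3 gives an overview. Sections 4 and 5 contain the upper and lower bounds for Muller games. Section 6 treats fixed objectives.

### 1.2 Related work

The strongest earlier bounds for Muller games that we know of are those in [8]. Approximating the size of a smallest arena-based strategy within any constant is NP-hard, and so is approximating the size of a smallest stand-alone strategy within any polynomial. Kupferman et al. [17] prove NP-completeness for stand-alone strategies under Büchi conditions. Heuristics for reducing strategies appear in [9, 13].

A different line of work asks for the memory that an objective needs over *all* arenas. Dziembowski, Jurdziński and Walukiewicz [7] determine it for Muller conditions, and Casares and Ohlmann [6] give an NP upper bound for objectives represented by deterministic parity automata. For memories that only read colours, NP-completeness is known for Muller conditions [3] and for regular reachability and safety objectives [2]. In these problems the objective is the input. In Section 6, the objective is fixed and the arena is the input.

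Several of our tools have known origins. Confining a strategy to disjoint closed parts is the method of the lower bounds in [7]. The formulas in Section 5.2 are a special case of dependency quantified Boolean formulas [19]. Lemma 10 combines the use of routing networks in probabilistically checkable proofs [20], randomised routing [21] and the binary search test for sortedness [10]. The gadget of Section 6, in which one player names a set and the other picks an element, resembles one used in [5]. Its analysis adapts the usual greedy argument for synchronising an automaton.

## 2 Preliminaries

### 2.1 Games

An *arena* is a finite directed graph $(V,E)$ without dead ends, with a partition $V=V_0\uplus V_1$ into the positions of players 0 and 1 and an initial position $v_0$. A *play* is an infinite path from $v_0$. A game specifies which plays are *winning* (for player 0).

An *(explicit) Muller game* does this by a list $\mathcal F\subseteq 2^V$. A play is winning if the set of positions that it visits infinitely often is in $\mathcal F$. The size of the game is $N=|V|+|E|+|\mathcal F|$. As in [8], each listed set counts once. The length of a binary encoding is $O(N^2)$.

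An *objective* is a set $W\subseteq C^\omega$ of sequences of colours. In a *$W$-game*, some positions carry a colour from $C$, and every cycle contains a coloured position. A play is winning if its sequence of colours is in $W$.

### 2.2 Strategies and their sizes

A *strategy* is a finite directed graph in which every node lies *above* a position, subject to the following conditions.

- There is an initial node above $v_0$, from which all nodes are reachable.
- A node above $v\in V_0$ has exactly one successor, which lies above a successor of $v$.
- A node above $v\in V_1$ has exactly one successor above each successor of $v$, and no other successors.

A strategy is *winning* if all its infinite paths from the initial node lie above winning plays. Its *size* is its number of nodes. Its *memory* is the largest number of nodes above one position. Strategies with memory 1 are *positional*.

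We write $\mathrm{size}(\mathcal G)$ and $\mathrm{mem}(\mathcal G)$ for the minima over all winning strategies in $\mathcal G$, with value $\infty$ if there is none. Then
$$\mathrm{mem}(\mathcal G)\le \mathrm{size}(\mathcal G)\le |V|\cdot\mathrm{mem}(\mathcal G).$$
For an objective $W$, let $\mathrm{mem}(W)\in\{1,2,\dots,\infty\}$ be the least upper bound on the finite values of $\mathrm{mem}(\mathcal G)$ among $W$-games.

### 2.3 A note on the definitions

Our notion of memory is the usual one, namely the number of states of an automaton that reads the edges of the play. Such an automaton yields a strategy by a product with the arena. Conversely, numbering the nodes above each position yields an automaton.

In [8], the players alternate, the sets in $\mathcal F$ only record positions of player 0, and sizes are measured slightly differently. We transfer our lower bounds to that setting at the end of Section 5.

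### 2.4 Approximation quality

An algorithm approximates $\mathrm{size}$ or $\mathrm{mem}$ *within a factor of $\rho$* if, whenever the optimum is finite, it returns a binary number between the optimum and $\rho$ times the optimum. It need not output a strategy, so none of our lower bounds is due to the length of the output.

## 3 An overview of the results

### 3.1 Summary of the known results used

**Theorem 1** ([16]; see also [18]). *The winner of an explicit Muller game can be computed in polynomial time.*

**Theorem 2** ([11]). *Let $L\in\mathrm{NEXPTIME}$. From a word $w$, one can compute in polynomial time Boolean circuits $q_1,q_2:\{0,1\}^n\to\{0,1\}^n$ and $\mathrm{Acc}:\{0,1\}^{3n}\to\{0,1\}$ with the following property. For functions $f_1,f_2:\{0,1\}^n\to\{0,1\}^n$, consider the fraction of strings $r\in\{0,1\}^n$ with*
$$\mathrm{Acc}\big(r,f_1(q_1(r)),f_2(q_2(r))\big)=1.$$
*If $w\in L$, this fraction is $1$ for some $f_1,f_2$. If $w\notin L$, it is at most $1/2$ for all $f_1,f_2$.*

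A colouring of the vertices of a hypergraph with $m$ colours is *rainbow* if every hyperedge contains all $m$ colours. It is *proper* if no hyperedge is monochromatic.

**Theorem 3** ([15]; see also [1], Section 1.1). *For every $m\ge2$, it is NP-hard to distinguish $2m$-uniform hypergraphs that have a rainbow $m$-colouring from those that have no proper $m$-colouring.*

### 3.2 New results in this paper

- **Theorem 11 and Corollary 12:** Minimising size or memory in explicit Muller games is NEXPTIME-complete for binary bounds. Approximation within a factor of $2^{N^{1-\epsilon}}$ is NEXPTIME-hard as well.
- **Theorem 13:** If some $W$-game needs exactly $m$ memory states, with $2\le m<\infty$, then it is NP-hard to distinguish $W$-games that need one state from those that need $m$.
- **Corollary 14:** For $\omega$-regular $W$, the best polynomial-time approximation factor for memory is $\mathrm{mem}(W)$, unless P=NP.

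Table 1 lists the resulting bounds.

**Table 1:** Polynomial-time approximability of the number of memory states. The first row is unconditional and also holds for size. The other rows assume P$\ne$NP and a fixed objective with $\mathrm{mem}(W)\ge2$. The achievable factors are the known worst-case memory bounds.

| Games | Achievable factor | Not achievable |
|---|---|---|
| Explicit Muller | $2^{O(N\log N)}$ [14] | $2^{N^{1-\epsilon}}$ |
| Any $\omega$-regular objective $W$ | $\mathrm{mem}(W)$ | any smaller constant |
| Generalised Büchi, $k$ sets | $k$ [7] | any smaller constant |
| Generalised reachability, $k$ sets | $2^k-1$ [12] | any smaller constant |
| Streett, $k$ pairs | $k!$ [7] | any smaller constant |

## 4 Finding small winning strategies in Muller games is in NEXPTIME

**Lemma 4.** *Given a Muller game $\mathcal G$ and a binary number $b$, deciding $\mathrm{size}(\mathcal G)\le b$ and deciding $\mathrm{mem}(\mathcal G)\le b$ are in NEXPTIME.*

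*Proof.* Guess a strategy that meets the bound. It has at most $Nb$ nodes. For every $U\subseteq V$, consider the subgraph of nodes above $U$. Check that each of its strongly connected components that contains an edge projects onto a member of $\mathcal F$. This takes exponential time.

Every such component is the set of nodes visited infinitely often by some path from the initial node, so a winning strategy passes the test. Conversely, suppose that a path from the initial node visits exactly the positions of a set $U\notin\mathcal F$ infinitely often. Its tail lies in a component above $U$ that projects onto $U$, so the test fails. □

## 5 Small strategies in Muller games

By Theorem 1, a reduction cannot encode a hard question in the winner of the game. Instead, we force player 0 to store an assignment to some variables. If she has no states to spare, most assignments are stored in only one way. Her answers in these states must then fit together into an exponentially long proof.

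We first introduce a simpler kind of game. We then use it to evaluate certain formulas, and finally show that these formulas are hard to evaluate.

### 5.1 Dialogues

In a dialogue, player 1 repeatedly poses challenges and player 0 answers each with a bit. Only the highest challenges that recur matter.

**Definition 5** (Dialogue). *Let $A$ be a finite nonempty set of challenges with a strict partial order $<$. An exchange is a pair in $A\times\{0,1\}$. For a nonempty set $Z$ of exchanges, $\mathrm{top}(Z)$ consists of the exchanges in $Z$ whose challenge is maximal among the challenges occurring in $Z$. Sets of this form are called tops. A dialogue is a triple $\mathcal D=(A,<,\mathcal T)$, where $\mathcal T$ is a set of tops, called winning.*

A *machine* has a finite nonempty set $Q$ of states, a transition function $\delta:Q\times A\to Q$ and an answer function $\lambda:Q\times A\to\{0,1\}$. It has no initial state. It is *winning* if $\mathrm{top}(Z)\in\mathcal T$ for the set $Z$ of exchanges on every nonempty closed walk. Let $\mu(\mathcal D)$ be the least number of states of a winning machine, or $\infty$ if there is none.

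For $\Delta\subseteq A$, a set of states is *$\Delta$-closed* if no challenge in $\Delta$ leads out of it. A *$\Delta$-cell* is a minimal nonempty $\Delta$-closed set. Every nonempty $\Delta$-closed set contains a $\Delta$-cell. Distinct $\Delta$-cells are disjoint, and each is strongly connected by its $\Delta$-transitions. If $\Delta\neq\emptyset$, a single closed walk thus uses exactly the $\Delta$-transitions of a cell $P$. In a winning machine, this gives
$$\{(a,\lambda(u,a)) \mid u\in P,\ a\text{ maximal in }\Delta\}\in\mathcal T. \tag{1}$$

A direct translation of a dialogue into a Muller game would have to list every set of exchanges with a winning top. We avoid this by letting player 0 visit all positions of lower challenges after each answer.

**Lemma 6.** *Let $\mathcal D=(A,<,\mathcal T)$ be a dialogue whose order has $\kappa$ covering pairs. One can construct in polynomial time a Muller game $\mathcal G$ in which player 1 owns one position, whose size satisfies $|A|\le N\le 10|A|+2\kappa+|\mathcal T|+1$, and for which*
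$$\mu(\mathcal D)\le\mathrm{mem}(\mathcal G)\le\mathrm{size}(\mathcal G)\le N^3\mu(\mathcal D).$$

*Proof.* The initial position $h$ belongs to player 1. For each $a\in A$, player 0 owns the four positions $\mathrm{ask}_a$, $\mathrm{ans}_{a,0}$, $\mathrm{ans}_{a,1}$ and $\mathrm{end}_a$. The edges are:

- $h\to\mathrm{ask}_a\to\mathrm{ans}_{a,c}\to\mathrm{end}_a\to h$, for $a\in A$ and $c\in\{0,1\}$;
- $\mathrm{end}_a\to\mathrm{ask}_{a'}$ and $\mathrm{end}_{a'}\to\mathrm{end}_a$, whenever $a$ covers $a'$.

For a set $Z$ of exchanges, let $U(Z)$ consist of $h$ and, for each $(a,c)\in Z$, of $\mathrm{ask}_a$, $\mathrm{ans}_{a,c}$, $\mathrm{end}_a$ and all four positions of every $a'<a$. Then $U(Z)=U(\mathrm{top}(Z))$. We set $\mathcal F=\{U(T)\mid T\in\mathcal T\}$. The bounds on $N$ follow by counting.

*From machines to strategies.* The position $\mathrm{end}_a$ and the positions of all $a'<a$ induce a strongly connected subgraph. Fix a closed walk from $\mathrm{end}_a$ that visits exactly these positions and has at most $|V|(|V|-1)$ edges. It is empty if $a$ is minimal.

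Player 0 simulates a winning machine from an arbitrary state. When player 1 moves to $\mathrm{ask}_a$, she gives the machine's answer, follows the fixed walk and returns to $h$. This takes at most $1+|A||V|^2\le N^3$ nodes per state. In any resulting play, the machine transitions used infinitely often are those of a closed walk. If $Z$ is its set of exchanges, the positions visited infinitely often form the set $U(Z)\in\mathcal F$.

*From strategies to machines.* Take a winning strategy and let $Q$ be its set of nodes above $h$. All other nodes have one successor. Every infinite path returns to $Q$, because all sets in $\mathcal F$ contain $h$. For $u\in Q$ and $a\in A$, follow the path from $u$ through $\mathrm{ask}_a$. Let $\lambda(u,a)$ be the answer chosen there, and let $\delta(u,a)$ be the next node in $Q$.

Consider a closed walk of this machine with exchange set $Z$. The corresponding closed walk of the strategy visits exactly the positions $U(T)$ for some $T\in\mathcal T$. Hence every exchange in $Z$ is in $T$ or has a challenge below one in $T$.

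Conversely, let $(a,c)\in T$. The walk enters $\mathrm{ans}_{a,c}$ from $\mathrm{ask}_a$. No position $\mathrm{end}_{a'}$ with $a'>a$ is in $U(T)$, so the walk entered $\mathrm{ask}_a$ from $h$. Thus $(a,c)\in Z$. It follows that $\mathrm{top}(Z)=T$, and the machine is winning. □

Gaps in $\mu$ can be amplified at a linear cost. For $B\ge1$, the dialogue $\mathcal D^B$ has the challenges $A\times\{1,\dots,B\}$, with $(a,i)<(a',j)$ if $i<j$, or if $i=j$ and $a<a'$. Every top lies within one copy of $A$. It is winning if it is a copy of a winning top of $\mathcal D$.

**Lemma 7.** $\mu(\mathcal D^B)=\mu(\mathcal D)^B$.

*Proof.* For the upper bound, run one optimal machine for each copy. A closed walk of the product induces a closed walk in the highest copy that it uses, and both have the same top.

For the lower bound, we use induction on $B$, the case $B=1$ being trivial. Take a winning machine for $\mathcal D^B$, and let $\Delta$ consist of the challenges in the first $B-1$ copies. Every $\Delta$-cell is a winning machine for $\mathcal D^{B-1}$. As the cells are disjoint, it suffices to show that there are at least $\mu(\mathcal D)$ of them.

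Choose a state $u_P$ in each cell $P$. We define a machine for $\mathcal D$ whose states are the cells. In state $P$, it answers $a$ with $\lambda(u_P,(a,B))$. It then moves to some cell $P'$ such that $u_{P'}$ is reachable from $\delta(u_P,(a,B))$ by challenges in $\Delta$. Every nonempty closed walk of this machine lifts to a closed walk of the original one. The inserted challenges lie below all challenges of copy $B$, so they do not affect the top. The machine on cells is therefore winning. □

### 5.2 From formulas to dialogues

**Definition 8** (Prefix formula). *A prefix formula $\varphi$ is a CNF formula with three literals per clause, not necessarily distinct. Its variables are universal or existential. The universal variables form two finite sequences $x_1,x_2,\dots$ and $y_1,y_2,\dots$. Each existential variable has a view $(i,j)$, and is said to see $x_1,\dots,x_i$ and $y_1,\dots,y_j$.*

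*An interpretation assigns to each existential variable a Boolean function of the variables that it sees. The value $\mathrm{val}(\varphi)$ is the maximum, over all interpretations, of the fraction of assignments to the universal variables under which $\varphi$ holds.*

We associate a dialogue $\mathcal D_\varphi$ with $\varphi$. Each universal variable $v$ has three *control challenges*: $\mathrm{set}(v,0)$, $\mathrm{set}(v,1)$ and $\mathrm{probe}(v)$. Each variable $v$, universal or existential, has three *read challenges* $\mathrm{read}_k(v)$, for $k\in\{1,2,3\}$.

The control challenges of $x_i$ lie above those of $x_{i'}$ for $i<i'$, and likewise for the $y$-variables. For each $k$, the challenges $\mathrm{read}_k(v)$ are ordered linearly in an arbitrary way. No other challenges are comparable.

A top $T$ is winning unless one of the following holds.

- **(L1)** For a universal variable $v$ and a bit $c$, the challenge $\mathrm{set}(v,c)$ occurs in $T$, the challenge $\mathrm{set}(v,1-c)$ does not, and $T$ contains the answer $1-c$ to $\mathrm{probe}(v)$ or to some $\mathrm{read}_k(v)$.
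- **(L2)** For an existential variable $z$, the top contains $(\mathrm{read}_k(z),0)$ and $(\mathrm{read}_{k'}(z),1)$ for some $k,k'$, and no control challenge of a variable seen by $z$ occurs in $T$.
- **(L3)** No control challenge occurs in $T$, and for some clause, $T$ contains $(\mathrm{read}_k(v_k),c_k)$ for $k=1,2,3$. Here $v_k$ is the variable of the $k$th literal, and $c_k$ is the value that falsifies this literal.

A top involves the control challenges of at most two variables and at most three read challenges. It thus has at most 18 exchanges, and the winning tops can be listed in polynomial time.

**Lemma 9.** *Let $\varphi$ have $\ell$ universal variables. Then $\mu(\mathcal D_\varphi)\ge(2-\mathrm{val}(\varphi))\,2^\ell$. If $\mathrm{val}(\varphi)=1$, then $\mu(\mathcal D_\varphi)=2^\ell$.*

*Proof.* *Upper bound.* Fix an interpretation under which $\varphi$ always holds. The states of the machine are the assignments to the universal variables. On $\mathrm{set}(v,c)$, it sets $v$ to $c$ and answers 0. On any other challenge, it keeps its state and answers with the current value of the variable concerned.

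Consider a closed walk with top $T$. If $\mathrm{set}(v,c)$ occurs in $T$ and $\mathrm{set}(v,1-c)$ does not, then the latter does not occur on the walk at all, as it would be maximal too. So $v=c$ throughout, which excludes (L1).

If no control challenge of a variable seen by $z$ occurs in $T$, then none occurs on the walk. This is because $z$ sees prefixes of the two sequences, and earlier variables have higher challenges. So $z$ is constant on the walk, which excludes (L2).

If no control challenge occurs in $T$, the walk stays in one state. The formula holds in that state, which excludes (L3).

*Lower bound.* Take a winning machine with state set $Q$. The *type* of a state is the assignment to the universal variables given by its answers to the probes.

A *prefix assignment* $\alpha$ assigns values to $x_1,\dots,x_i,y_1,\dots,y_j$ for some $i,j\ge0$. Let $\Gamma(\alpha)$ be the set of control challenges of the remaining universal variables. Throughout, $R$ denotes a set of pairwise incomparable read challenges. An *$(\alpha,R)$-set* is a nonempty set of states such that:

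- it is $(\Gamma(\alpha)\cup R)$-closed;
- for every $v$ in the domain of $\alpha$, all its states answer $\alpha(v)$ to $\mathrm{probe}(v)$ and to every $\mathrm{read}_k(v)\in R$.

For the empty assignment, $Q$ itself is such a set.

We claim that if the prefix assignment $\beta$ extends $\alpha$, then every $(\alpha,R)$-set contains a $(\beta,R)$-set. It suffices to treat the case in which $\beta$ adds one variable $v$, with value $c$. The given set is closed under
$$\Delta=\Gamma(\beta)\cup R\cup\{\mathrm{set}(v,c),\mathrm{probe}(v)\},$$
so it contains a $\Delta$-cell. The challenges $\mathrm{set}(v,c)$ and $\mathrm{probe}(v)$ and those in $R$ are maximal in $\Delta$, whereas $\mathrm{set}(v,1-c)\notin\Delta$. By (1) and (L1), all states of the cell answer $c$ to $\mathrm{probe}(v)$ and to every $\mathrm{read}_k(v)\in R$. The cell is thus a $(\beta,R)$-set, which proves the claim.

If $\alpha$ assigns all universal variables, an $(\alpha,R)$-set consists of states of type $\alpha$. Hence every type occurs. Let $S$ be the set of types $\alpha$ that belong to exactly one state $u_\alpha$. Then
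$$|Q|\ge 2\cdot2^\ell-|S|. \tag{2}$$
For $\alpha\in S$ and every $R$, an $(\alpha,R)$-set exists and must equal $\{u_\alpha\}$. This has two consequences.

1. Every read challenge leads from $u_\alpha$ to itself, and $u_\alpha$ answers $\mathrm{read}_k(v)$ with $\alpha(v)$ for every universal $v$.
2. If $\alpha$ extends the prefix assignment $\gamma$, then $u_\alpha$ lies in every $(\gamma,R)$-set, by the claim.

We now define an interpretation. Let $z$ be existential, let $\gamma$ assign the variables that $z$ sees, and let $R$ consist of the three read challenges of $z$. Choose a $(\gamma,R)$-set and a $(\Gamma(\gamma)\cup R)$-cell within it. This cell is again a $(\gamma,R)$-set. By (1) and (L2), all its states give one and the same answer to all challenges in $R$. Let this answer be the value of $z$ at $\gamma$.

By the two consequences above, for $\alpha\in S$ the state $u_\alpha$ answers every read challenge with the value that its variable has at $\alpha$ under this interpretation. For a clause with variables $v_1,v_2,v_3$, apply (1) to the cell $\{u_\alpha\}$ and $\Delta=\{\mathrm{read}_k(v_k)\mid k=1,2,3\}$. By (L3), the clause is satisfied. Thus $|S|\le\mathrm{val}(\varphi)\,2^\ell$, and (2) gives the bound. □

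### 5.3 The hardness of prefix formulas

In Theorem 2, the two questions are correlated in an arbitrary way. A prefix formula only offers views of two independent uniform strings. We bridge this difference by producing the answers on the $y$-side and routing them to the $x$-side, where they are compared with a sorted table.

**Lemma 10.** *Let $L\in\mathrm{NEXPTIME}$. From a word $w$, one can compute in polynomial time a prefix formula $\varphi$ and a positive integer $D$, polynomially bounded in $|w|$, such that $\mathrm{val}(\varphi)=1$ if $w\in L$, and $\mathrm{val}(\varphi)\le1-1/D$ otherwise.*

*Proof.* Take the circuits from Theorem 2. By padding, we may assume that $n$ is twice a power of 3. Then $X^n+X^{n/2}+1$ is irreducible over $\mathrm{GF}(2)$, and we use it to identify $\{0,1\}^n$ with $\mathrm{GF}(2^n)$. Let $K=4n$.

A *packet* is a quadruple of $n$-bit strings, called its source, destination, question and answer. We order question-answer pairs partially: $(q,a)\preceq(q',a')$ if $q$ is lexicographically smaller than $q'$, or if the pairs are equal. Comparable pairs with the same question have the same answer.

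*The formula.* The first sequence of universal variables is $x\in\{0,1\}^n$. The second consists of $s\in\{0,1\}^n$ followed by $t\in\{0,1\}^n$. Blocks of existential variables encode the following objects, for $k\in\{1,2\}$ and $0\le i\le n$.

| Object | Variables seen |
|---|---|
| a polynomial $g$ over $\mathrm{GF}(2^n)$ of degree less than $K$ | none |
| an answer $a_k$ and a destination $d_k$ | $s,t$ |
| a set $P_{k,i}$ of at most $K$ packets | $x_1,\dots,x_i,\ s,\ t_1,\dots,t_{n-i}$ |
| a question-answer pair $\sigma_{k,i}$ | $x_1,\dots,x_i$ |

Sets are encoded by $K$ slots with presence bits, so every bit string is a valid encoding. Write $r=g(t)+s$. We require the following for $k\in\{1,2\}$ and $0\le i<n$.

- **(C1)** $\mathrm{Acc}(r,a_1,a_2)=1$, and the packet $(t,d_k,q_k(r),a_k)$ is in $P_{k,0}$.
- **(C2)** Every packet in $P_{k,i}$ whose destination begins with $x_1\dots x_{i+1}$ is in $P_{k,i+1}$.
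- **(C3)** Every packet in $P_{k,n}$ has the question-answer pair $\sigma_{k,n}$.
- **(C4)** If $x_{i+1}=0$, then $\sigma_{k,n}\preceq\sigma_{k,i}$. If $x_{i+1}=1$, then $\sigma_{k,i}\preceq\sigma_{k,n}$.

A circuit that checks these conditions can be built in polynomial time. We obtain $\varphi$ by the usual translation into clauses, with one existential variable per gate that sees all universal variables.

*Completeness.* Let $w\in L$, and let $f_1,f_2$ be accepted for all $r$. Sort all strings $r$ by $q_k(r)$, breaking ties arbitrarily, and let $\pi_k(r)\in\{0,1\}^n$ be the rank of $r$. Then $\pi_k$ is a permutation.

For $k$, $i$, $s$ and strings $\xi\in\{0,1\}^i$ and $\tau\in\{0,1\}^{n-i}$, consider the set
$$I=\{t'\in\{0,1\}^n\mid t'\text{ begins with }\tau\text{ and }\pi_k(g(t')+s)\text{ begins with }\xi\}.$$
Choose $g$ uniformly at random. Its values at any $K$ distinct points are independent and uniform, so
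$$\Pr[\,|I|\ge K\,]\le\binom{2^i}{K}2^{-iK}\le\frac1{K!}<2^{-4n}.$$
There are $2(n+1)2^{2n}\le2^{4n}$ choices of $(k,i,s,\xi,\tau)$. We can therefore fix a polynomial $g$ for which all these sets have fewer than $K$ elements.

Set $a_k=f_k(q_k(r))$ and $d_k=\pi_k(r)$. This determines the packet that (C1) prescribes for each $k$, $s$ and $t$. Let $P_{k,i}$ consist of the packets prescribed for $k$, $s$ and $t'\in I$, where $\xi=x_1\dots x_i$ and $\tau=t_1\dots t_{n-i}$. Then (C1) and (C2) hold.

Let $F_k(x)=(q,f_k(q))$ for $q=q_k(\pi_k^{-1}(x))$. This function is monotone from the lexicographic order to $\preceq$. Set $\sigma_{k,n}=F_k(x)$, and set $\sigma_{k,i}=F_k(x_1\dots x_i10\dots0)$ for $i<n$. All packets in $P_{k,n}$ have destination $x$, which gives (C3). Monotonicity gives (C4).

*Soundness.* Let $w\notin L$. Fix an interpretation under which $\varphi$ fails for a fraction $\eta$ of the triples $(x,s,t)$.

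For each $k$, define $f_k(q)=a$ whenever $(q,a)$ is the value of $\sigma_{k,n}$ at some $x$ that satisfies (C4) for this $k$ and all $i$. Define $f_k$ arbitrarily elsewhere. To see that this is consistent, let two such strings $x$ first differ in bit $i+1$. They have the same value of $\sigma_{k,i}$, which lies between their values of $\sigma_{k,n}$. These values are therefore comparable.

Call $(s,t)$ *good* if it satisfies (C1) and $a_k=f_k(q_k(r))$ for both $k$. The polynomial $g$ is constant, so $r$ is uniform for uniform $(s,t)$. By Theorem 2, at least $2^{2n-1}$ pairs are not good.

Each condition depends on only a part of $(x,s,t)$. Call an assignment to that part a *violation* if the condition fails for it.

- Condition (C1) depends on $(s,t)$, so it has at most $\eta2^{2n}$ violations.
- For fixed $k$ and $i$, condition (C2) depends on the $2n+1$ bits $x_1,\dots,x_{i+1},s,t_1,\dots,t_{n-i}$. It has at most $\eta2^{2n+1}$ violations.
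- For fixed $k$, the conjunction of (C3) and (C4) depends on $(x,s)$. It has at most $\eta2^{2n}$ violations.

Suppose that $(s,t)$ satisfies (C1), but $a_k\ne f_k(q_k(r))$. Evaluate all objects at $(x,s,t)$ with $x=d_k$. The packet $(t,d_k,q_k(r),a_k)$ lies in $P_{k,0}$. If it lies in some $P_{k,i}$ but not in $P_{k,i+1}$, then (C2) is violated. Otherwise it lies in $P_{k,n}$, and (C3) or (C4) is violated, by the definition of $f_k$.

Charge $(s,t)$ to this violation. The violation determines $s$ and a set of at most $K$ packets, one of which has source $t$. It is thus charged at most $K$ times. Altogether,
$$2^{2n-1}\le\eta\,2^{2n}\big(1+2K(2n+1)\big).$$
The lemma follows with $D=2+4K(2n+1)$. □

### 5.4 Putting the reductions together

**Theorem 11.** *Let $0<\epsilon<1$. The following hold for explicit Muller games $\mathcal G$ of size $N$, even if player 1 owns only one position.*

*(a) Given $\mathcal G$ and a binary number $b$, it is NEXPTIME-hard to distinguish $\mathrm{size}(\mathcal G)\le b$ from $\mathrm{mem}(\mathcal G)>2^{N^{1-\epsilon}}b$.*

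*(b) It is NP-hard to distinguish $\mathrm{size}(\mathcal G)\le N^3$ from $\mathrm{mem}(\mathcal G)>2^{N^{1-\epsilon}}$.*

*Proof.* For (a), take $\varphi$ and $D$ from Lemma 10, and let $\ell$ be the number of universal variables. Let $\mathcal G$ be the game that Lemma 6 yields for $\mathcal D_\varphi^B$. Covering pairs only occur within a copy or between consecutive copies. Hence $B\le N\le c_\varphi B$, where $c_\varphi$ is a fixed polynomial in the length of $\varphi$.

Choose $B\ge(2c_\varphi D)^{1/\epsilon}$, large enough that also $2^{N^{1-\epsilon}}>N^3$. A polynomially bounded $B$ suffices, so the reduction takes polynomial time. We have
$$B/D\ge N/(c_\varphi D)\ge2N^{1-\epsilon}.$$
Set $b=2^{\ell B}N^3$. If $\mathrm{val}(\varphi)=1$, Lemmas 6, 7 and 9 give $\mathrm{size}(\mathcal G)\le b$. If $\mathrm{val}(\varphi)\le1-1/D$, they give
$$\mathrm{mem}(\mathcal G)\ge2^{\ell B}(1+1/D)^B\ge2^{\ell B}\,2^{B/D}>2^{N^{1-\epsilon}}b.$$

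For (b), view an instance of 3-SAT as a prefix formula without universal variables. Its value is 0 or 1, so the same argument applies with $\ell=0$ and $D=1$. □

**Corollary 12.** *For explicit Muller games and binary $b$, deciding $\mathrm{size}(\mathcal G)\le b$ and deciding $\mathrm{mem}(\mathcal G)\le b$ are NEXPTIME-complete. For every $\epsilon>0$, no polynomial-time algorithm approximates either quantity within a factor of $2^{N^{1-\epsilon}}$. No exponential-time algorithm does so unless EXPTIME=NEXPTIME.*

*Proof.* Completeness follows from Lemma 4 and Theorem 11(a). Games with an infinite optimum are those that player 0 loses, and Theorem 1 recognises them. On all other games, an approximation algorithm would distinguish the two cases of Theorem 11(a). Finally, P$\ne$NEXPTIME by the time hierarchy theorem. □

The exponent $1-\epsilon$ cannot be replaced by a constant larger than 1. Latest appearance records [14] give $\mathrm{size}(\mathcal G)\le2^{O(N\log N)}$ whenever player 0 wins, and an algorithm may simply return this bound.

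To obtain games in the format of [8], subdivide every edge between two positions of player 0 by a position of player 1. Add an initial position of player 0 that leads to $h$, and remove $h$ from the listed sets. This does not change which plays are winning, because each listed set contains a position whose only predecessor in that set was $h$. The size of the game grows by a constant factor.

The product with the arena turns an arena-based or stand-alone strategy of size $s$, in the sense of [8], into a strategy with memory at most $s$. Conversely, the nodes of one of our strategies can serve as memory contents or as states of a Moore automaton. Both optima of [8] therefore lie between $\mathrm{mem}(\mathcal G)$ and $N^{O(1)}\mathrm{mem}(\mathcal G)$. As $\epsilon$ is arbitrary, Theorem 11 holds for them too, with another polynomial in part (b) and with player 1 having a choice at only one position.

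## 6 Memory in games with a fixed objective

We start from one game that needs $m$ memory states and attach a register to its arena. The register holds a vertex of a hypergraph. It is overwritten repeatedly: player 1 names a hyperedge, and player 0 picks one of its vertices. A rainbow colouring lets her store a memory state in the register. If there is no proper colouring, player 1 can make the register useless to her.

**Theorem 13.** *Let $W$ be any objective, and suppose that some $W$-game $\mathcal G$ has $\mathrm{mem}(\mathcal G)=m$ with $2\le m<\infty$. Then it is NP-hard to distinguish $W$-games with $\mathrm{mem}=1$ from $W$-games with $\mathrm{mem}=m$, where arenas may have uncoloured positions.*

*Proof.* We reduce from the problem in Theorem 3. Let $H$ be a hypergraph with vertex set $X$ and at least one hyperedge, and let $J=m|X|$. From the arena $(V,E)$ of $\mathcal G$, we build a game $\mathcal G_H$.

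- There are positions $(v,j,x)$ for $v\in V$, $0\le j\le J$ and $x\in X$. For fixed $v$ and $j$, they form *level $j$ of $v$*.
- There are positions $(e,x)$ for $e\in E$ and $x\in X$.
- The position $(v,J,x)$ has the owner of $v$ and the colour of $v$, if any. It has an edge to $(e,x)$ for every edge $e$ leaving $v$.
- Every other position $p$ listed so far belongs to player 1. For each hyperedge $Y$, it has an edge to a new position $(p,Y)$ of player 0.
- From $(p,Y)$, player 0 picks any $x'\in Y$. If $p=(v,j,x)$, she moves to $(v,j+1,x')$. If $p=(e,x)$ and $e$ leads to $v'$, she moves to $(v',0,x')$.

No further positions are coloured. The initial position is $(v_0,0,x_0)$ for an arbitrary $x_0\in X$. As $\mathcal G$ is fixed, the construction takes polynomial time.

Every play of $\mathcal G_H$ traces a play of $\mathcal G$ with the same colours. Likewise, every cycle traces a closed walk, so $\mathcal G_H$ is a $W$-game. Player 0 can ignore the register and follow a winning strategy $\Sigma$ for $\mathcal G$ with memory $m$. Hence $\mathrm{mem}(\mathcal G_H)\le m$.

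*Completeness.* Let $\gamma:X\to\{1,\dots,m\}$ be a rainbow colouring. Give the nodes of $\Sigma$ above each position distinct numbers from $\{1,\dots,m\}$, such that the initial node has number $\gamma(x_0)$.

Player 0 simulates $\Sigma$. She ensures that at $(v,j,x)$, the current node of $\Sigma$ is the node above $v$ with number $\gamma(x)$. At $(v,J,x)$ with $v\in V_0$, she takes the edge that this node prescribes. At $((e,x),Y)$, she picks $x'\in Y$ such that $\gamma(x')$ is the number of the successor node along $e$. At $((v,j,x),Y)$, she picks $x'\in Y$ with $\gamma(x')=\gamma(x)$. These vertices exist because $\gamma$ is rainbow. Every choice depends only on the position, so $\mathrm{mem}(\mathcal G_H)=1$.

*Soundness.* Suppose that $H$ has no proper $m$-colouring, and that $\Sigma'$ is a winning strategy for $\mathcal G_H$ with memory at most $m-1$.

Fix $v\in V$ and $j<J$. We claim that among any $m$ nodes $u_1,\dots,u_m$ above level $j$ of $v$, two have paths of length two to a common node. Let $X_i$ be the set of all $x'$ such that $u_i$ has a path of length two to a node above $(v,j+1,x')$. As player 1 can name any hyperedge, $X_i$ meets every hyperedge.

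If the sets $X_i$ had no common element, we could colour each vertex $x$ with some $i$ for which $x\notin X_i$. No hyperedge would be monochromatic, contrary to our assumption. So some $x'$ lies in all $X_i$. There are at most $m-1$ nodes above $(v,j+1,x')$, and the claim follows.

Consequently, for every set $P$ of nodes above level $j$, there is a set $P'$ of nodes above level $j+1$ such that every node in $P$ has a path of length two into $P'$. We can take $|P'|\le|P|$, with strict inequality if $|P|\ge m$.

Apply this $J$ times, starting with all nodes above level 0 of $v$, of which there are fewer than $J$. We obtain a set $P_v$ of at most $m-1$ nodes above level $J$. Every node above level 0 of $v$ has a path of length $2J$ into $P_v$.

We use the nodes in $P_v$ as the nodes above $v$ in a strategy for $\mathcal G$. Its initial node is the end of such a path from the initial node of $\Sigma'$. Each successor of a node $u\in P_v$ in $\Sigma'$ lies above some $(e,x)$, where $e=(v,v')$. From that successor, continue for two steps to level 0 of $v'$, and then into $P_{v'}$. Make the node reached a successor of $u$. Finally, discard unreachable nodes.

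This gives one successor if $v\in V_0$, and one for each outgoing edge if $v\in V_1$. Every infinite path from the initial node expands to a path from the initial node of $\Sigma'$ with the same colours. We have thus built a winning strategy for $\mathcal G$ with memory at most $m-1$, a contradiction. Hence $\mathrm{mem}(\mathcal G_H)=m$. □

In particular, if $\mathrm{mem}(W)=\infty$, then memory cannot be approximated within any constant in polynomial time, unless P=NP. For $\omega$-regular objectives, we obtain a complete classification.

**Corollary 14.** *Fix an $\omega$-regular objective $W$ and integers $1\le a\le b$. Distinguishing $W$-games with $\mathrm{mem}(\mathcal G)\le a$ from those with $\mathrm{mem}(\mathcal G)>b$ is possible in polynomial time if $b\ge\mathrm{mem}(W)$, and is NP-hard otherwise. Unless P=NP, the least constant factor within which memory can be approximated in polynomial time is $\mathrm{mem}(W)$.*

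*Proof.* The product with a fixed deterministic parity automaton for $W$ is a parity game with a fixed number of priorities. It shows that the winner can be found in polynomial time, that player 0 wins with finite memory whenever she wins, and that $\mathrm{mem}(W)$ is finite.

If $b\ge\mathrm{mem}(W)$, then $\mathrm{mem}(\mathcal G)>b$ holds exactly when player 0 loses. Otherwise, apply Theorem 13 with $m=\mathrm{mem}(W)>b$.

Always returning $\mathrm{mem}(W)$ achieves the factor $\mathrm{mem}(W)$. If $\mathrm{mem}(W)\ge2$, any smaller factor would distinguish the two cases of Theorem 13. □

For $a=b=1$, this classifies the existence of positional winning strategies. The problem is in P if $\mathrm{mem}(W)=1$ and NP-hard for every other $\omega$-regular objective.

## 7 Conclusion

Explicit Muller games can be solved in polynomial time, and minimising their strategies is in NP when player 1 has no choices [8]. We have shown that a single position of player 1 makes minimisation NEXPTIME-complete for binary bounds. Approximation within $2^{N^{1-\epsilon}}$ is equally hard. The unary encoding in [8] is therefore necessary for membership in NP, as NP$\ne$NEXPTIME.

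For fixed $\omega$-regular objectives, the worst-case memory requirement turns out to be the exact approximation threshold for memory, assuming P$\ne$NP. Every result that determines the memory of such an objective on arenas with uncoloured positions thus also gives a tight inapproximability result.

Two questions remain for the games studied here. Theorem 11(b) makes it NP-hard to approximate the optimum of a Muller game within any polynomial of that optimum. We do not know whether this weaker form of approximation is NEXPTIME-hard. Our lower bounds also use that player 1 can steer a deterministic strategy into a chosen state, so randomised strategies would need a different argument.

## References

[1] P. Austrin, A. Bhangale, A. Potukuchi. Improved inapproximability of rainbow coloring. SODA 2020. arXiv:1810.02784.

[2] P. Bouyer, N. Fijalkow, M. Randour, P. Vandenhove. How to play optimally for regular objectives? ICALP 2023. arXiv:2210.09703.

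[3] A. Casares. On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions. CSL 2022. arXiv:2105.12009.

[4] A. Casares, T. Colcombet, K. Lehtinen. On the size of good-for-games Rabin automata and its link with the memory in Muller games. ICALP 2022. arXiv:2204.11333.

[5] A. Casares, P. Ohlmann. Characterising memory in infinite games. ICALP 2023. arXiv:2209.12044.

[6] A. Casares, P. Ohlmann. The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives. 2025. arXiv:2502.05840.

[7] S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? LICS 1997.

[8] R. Ehlers. Small witnesses, accepting lassos and winning strategies in $\omega$-automata and games. 2011. arXiv:1108.0315.

[9] R. Ehlers, D. Moldovan. Sparse positional strategies for safety games. SYNT 2012. arXiv:1207.0867.

[10] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, M. Viswanathan. Spot-checkers. Journal of Computer and System Sciences 60(3), 2000.

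[11] U. Feige, L. Lovász. Two-prover one-round proof systems: their power and their problems. STOC 1992.

[12] N. Fijalkow, F. Horn. The surprizing complexity of generalized reachability games. 2010. arXiv:1010.2420.

[13] M. Gelderie, M. Holtmann. Memory reduction via delayed simulation. 2011. arXiv:1102.4120.

[14] Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.

[15] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. SODA 2015.

[16] F. Horn. Explicit Muller games are PTIME. FSTTCS 2008.

[17] O. Kupferman, Y. Lustig, M. Y. Vardi, M. Yannakakis. Temporal synthesis for bounded systems and environments. STACS 2011.

[18] Z. Liang, B. Khoussainov, M. Xiao. Connectivity in the presence of an opponent. ESA 2023.

[19] G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. Computers & Mathematics with Applications 41, 2001.

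[20] A. Polishchuk, D. A. Spielman. Nearly-linear size holographic proofs. STOC 1994.

[21] L. G. Valiant, G. J. Brebner. Universal schemes for parallel communication. STOC 1981.
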